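# Greedy-Then-Hold: The Price of an Unknown Gap in Bandits with Many Optimal Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget identification from an infinite reservoir in which a proportion $p$ of the arms is optimal and every other arm is worse by at least $\Delta$. De Heide, Cheshire, Ménard and Carpentier (2021) placed the best error exponent between $Tp\Delta^2/\log T$ and $Tp\Delta^2$ and asked whether the logarithm is necessary. We answer this question by determining all achievable exponents up to universal constants. For any weights $w_j$ with $\sum_jw_j\le1$, the algorithm *Greedy-Then-Hold* (GTH) attains an exponent of order $w_jTp\Delta^2$ at every gap $\Delta=2^{-j}$, without knowing $p$ or the optimal mean. Conversely, every algorithm is limited by one such weight vector. Hence the factor $\log T$ is necessary for a guarantee uniform in $\Delta$, although on each fixed reservoir it can be replaced by a factor independent of $T$. The greedy subroutine of GTH also removes the remaining logarithmic factors for cumulative regret in this model and for fixed-confidence quantile selection.

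## 1 Introduction

We consider an experimenter who can draw any number of candidate designs from a reservoir but can afford only $T$ noisy measurements. A proportion $p$ of the candidates share the best mean, and the others fall short by at least $\Delta$. The goal is to recommend one of the best candidates. Neither $p$, $\Delta$, nor the best mean is known. Section 2 gives the formal setup.

De Heide et al. (2021) introduced this problem and gave an elimination algorithm with error probability at most

$$2\log(T)\exp\left(-\frac{cTp\Delta^2}{\log T}\right).\tag{1}$$

Their lower bound has order $\exp(-c'Tp\Delta^2)$, and they left open whether the logarithm in the exponent is needed. Later work does not decide this. The halving guarantees of Zhao et al. (2023) also lose logarithms in the exponent. Gong and Sellke (2023) prove that a factor $\log^2T$ is necessary for reservoirs without a gap, and they note that the gap makes the present problem strictly easier.

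Our starting point is the analysis of Halve-Then-Greedy by Li et al. (2026), who seek posterior evidence that one of finitely many Gaussian arms exceeds a known target. Once every arm has received a balanced allocation, failure in their problem forces the observation sequence of *each* favorable arm to cross a boundary. These crossings are independent, whatever the sampling rule, so their probabilities multiply. They also bound the cost of greedy sampling arm by arm, which avoids the logarithm that halving pays for its stages.

Our problem has no known target, so we use this argument to construct one. We run greedy sampling after a balanced allocation and record the lowest value taken by the leading empirical mean. This *floor* can be far below the best mean only if every optimal arm crosses a boundary.

We prove a finite-budget guarantee for the resulting algorithm (Sections 3–4) and a lower bound that matches it at all gap scales simultaneously (Section 5). We then use the floor to close two further gaps (Section 6).

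| Problem | Previous guarantee | This paper |
|---|---|---|
| Error exponent, $\Delta$ unknown | $Tp\Delta^2/\log T$ | All achievable exponents; $\log T$ is necessary for uniformity in $\Delta$ |
| Error exponent, $\Delta$ known | $Tp\Delta^2/\log T$ | $\Theta(Tp\Delta^2)$ |
| Cumulative regret, $p$ known | $\frac{\log T\,\log(1/\Delta)}{p\Delta}$ | $\Theta\big(\frac{\log T}{p\Delta}\big)$ for large $T$ |
| Expected pulls for quantile selection | $\frac{\log(1/\eta)\log(1/\delta)}{\eta\varepsilon^2}$ | $\Theta\big(\frac{\log(1/\delta)}{\eta\varepsilon^2}\big)$ |

The first three previous guarantees are from de Heide et al. (2021), and the last is from Gong and Sellke (2023).

## 2 Problem Formulation

A *reservoir* $\nu$ is a probability distribution over reward distributions on $[0,1]$. Each new arm is an independent draw from $\nu$, and its label carries no information. Given the arms, all rewards are independent, and those of arm $i$ are identically distributed with mean $\mu_i$. Our upper bounds also cover finite sets of arms, by drawing with replacement.

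For $p,\Delta\in(0,1]$, let $\mathcal B(p,\Delta)$ be the class of reservoirs for which some number $\mu_\star$ satisfies

$$\mathbb P(\mu_i=\mu_\star)\ge p,\qquad \mathbb P(\mu_i=\mu_\star\ \text{ or }\ \mu_i\le\mu_\star-\Delta)=1 .$$

Arms with mean $\mu_\star$ are *optimal*. An algorithm $\mathcal A$ makes at most $T$ pulls, each of a new or a previously drawn arm, and recommends an arm $J_T$. It may be adaptive and randomized, and it may depend on $T$. We evaluate it by $\mathbb P_\nu^{\mathcal A}(\mathrm{Err}_T)$, where $\mathrm{Err}_T:=\{\mu_{J_T}<\mu_\star\}$.

Write $\Delta_j:=2^{-j}$. A *weight vector* is a nonnegative sequence $w=(w_j)_{j\ge2}$ with $\sum_jw_j\le1$. For $\Delta\le1/4$, put $j(\Delta):=\lceil\log_2(1/\Delta)\rceil$. Then $\Delta/2<\Delta_{j(\Delta)}\le\Delta$ and $\mathcal B(p,\Delta)\subseteq\mathcal B(p,\Delta_{j(\Delta)})$. Restricting to dyadic gaps therefore costs at most a factor of four in the exponent.

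## 3 Greedy-Then-Hold

We first define two subroutines. At resolution $h\in(0,1]$, a *block* consists of $n_h:=\lceil4/h^2\rceil$ pulls of one arm. Each call uses only its own observations, and ties are broken by a fixed rule.

**Floor$(A,h,L)$**, for a set $A$ with $1\le|A|\le L$:

1. Give each arm of $A$ one block.
2. For $t=1,\dots,L$, let $I_t$ be the arm with the largest empirical mean, record this mean as $y_t$, and give $I_t$ one more block.
3. Return the floor $\theta:=\min_{t\le L}y_t$ and the list $(I_1,\dots,I_L)$.

**Search$(h,L)$:**

1. Draw a set $A$ of $L$ new arms and run Floor$(A,h,L)$.
2. Run successive *trials*. A trial selects a uniformly random entry of the list and gives that arm fresh blocks. It ends when the average of its own blocks is below $\theta-2h$.
3. Stop when the trials have used $L$ blocks in total. Return the arm that received the last block.

**Algorithm 1: Greedy-Then-Hold (GTH).** The inputs are $T$ and a weight vector $w$.

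1. For $j\ge2$, set
$$m_j:=\left\lfloor \frac{w_jT\Delta_j^2}{400}\right\rfloor,\qquad L_j:=\sum_{l\ge j}2^{l-j}m_l .$$
2. Draw a new arm and call it the incumbent.
3. For each $j\ge2$ with $L_j\ge1$, in decreasing order of $j$:
   - Obtain a candidate from Search$(\Delta_j/4,L_j)$.
   - Pull the candidate and the incumbent $4^{j+1}L_j$ times each.
   - If the candidate's average over these pulls is larger by more than $\Delta_j/2$, make it the incumbent.
4. Output the incumbent.

**The role of each stage.** Greedy sampling turns a set in which optimal arms are rare into a list in which they form a majority. The floor estimates their mean. The trials then hold one arm for as long as it stays near the floor, so they need no preset division of the budget into rounds. Finally, the margin $\Delta_j/2$ protects an optimal incumbent from candidates found at scales that are too coarse.

## 4 Instance-Dependent Guarantees

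### 4.1 The greedy floor

Consider one call of Floor, and condition on the arms. Give every arm an infinite sequence of potential blocks, and let $\hat\mu_{i,k}$ be the average of the first $k$ blocks of arm $i$. Call arm $i$ *steady* if $\hat\mu_{i,k}\ge\mu_i-h$ for all $k\ge1$, and define

$$G_i:=\big|\{k\ge1:\hat\mu_{i,k}>\mu_i+h\}\big| .$$

Steadiness and $G_i$ depend only on the sequence of arm $i$. They are therefore independent across arms.

**Lemma 1 (Greedy floor).** *Every call of Floor$(A,h,L)$ has the following properties.*

*(a) Each arm is steady with probability at least $1-e^{-8}$. If $i\in A$ is steady, then $\theta\ge\mu_i-h$.*

*(b) An arm with $\mu_i<\theta-h$ appears in the list at most $G_i$ times, and $\mathbb EG_i\le1$.*

*(c) With probability at least $1-2^{-L}$, we have $\sum_{i\in A}G_i<L/4$. On this event, more than three quarters of the list entries have mean at least $\theta-h$. In particular, $\theta\le\max_{i\in A}\mu_i+h$.*

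Appendix B contains the proof. No union bound over arms is used, which is why the block length contains no logarithm.

### 4.2 Finite-budget identification

**Theorem 1 (Achievable exponents).** *For every budget $T$ and weight vector $w$, GTH makes at most $T$ pulls. For all $j\ge2$, $p\in(0,1]$ and $\nu\in\mathcal B(p,\Delta_j)$,*

$$\mathbb P_\nu^{\mathrm{GTH}}(\mathrm{Err}_T)\le10\exp\left(-\frac{w_jTp\Delta_j^2}{800}\right).\tag{2}$$

The proof is in Appendix C. The algorithm is not given $j$, $p$ or $\mu_\star$.

### 4.3 Interpretation and proof ideas

**A known gap.** Putting all the weight on $j(\Delta)$ gives error at most $10\exp(-Tp\Delta^2/3200)$. This matches the lower bound of de Heide et al. (2021) up to constants. Ignorance of $p$ and $\mu_\star$ therefore costs only a constant factor.

**An unknown gap.** For $T\ge16$, let $J=\lfloor\log_4T\rfloor$ and take

$$w_j=\frac1{6j\log^2j}+\frac{\mathbf 1\{j\le J\}}{2J}.$$

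These weights sum to less than one. With a universal $c>0$ and $j=j(\Delta)$, Theorem 1 gives

$$\mathbb P_\nu^{\mathrm{GTH}}(\mathrm{Err}_T)\le10\exp\left(-\frac{cTp\Delta^2}{\min\{\log T,\ j\log^2j\}}\right).\tag{3}$$

For $j>J$ the bound is trivial, since $T\Delta^2<4$. Up to constants, (3) is never worse than (1). On every fixed reservoir, its exponent is linear in $T$.

**Proof ideas.** Each of the $L$ arms drawn by Search is optimal and steady with probability at least $p/2$. One such arm is enough to keep the floor high, so this step fails with probability at most $e^{-pL/2}$. Lemma 1(c) then shows that most of the list is optimal. A trial of an optimal arm usually never ends, whereas a trial of any other arm ends quickly. An error thus requires trials of finite length to fill the whole budget, which has probability $O(2^{-L})$.

## 5 Lower Bounds and Optimality

Theorem 1 divides the budget among the scales in advance. An adaptive algorithm might try to learn the scale and then concentrate on it. We show that this can improve the exponents by at most a constant factor.

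### 5.1 Families with neutral arms

For $p\in(0,1/4]$ and $j\ge2$, let $\nu_{p,j}$ be the reservoir of Bernoulli arms with

$$\mu_i=\begin{cases}1/2+\Delta_j&\text{with probability }p,\\ 1/2&\text{with probability }1-2p,\\ 1/2-\Delta_j&\text{with probability }p.\end{cases}$$

Then $\nu_{p,j}\in\mathcal B(p,\Delta_j)$. We call the arms with mean $1/2$ *neutral*. The symmetry hides the scale from an algorithm that samples each arm briefly. The neutral arms hide it from an algorithm that samples a few arms at length.

### 5.2 A finite-budget lower bound

**Theorem 2 (Necessary trade-off across scales).** *For every budget $T\ge16$ and every algorithm $\mathcal A$, there is a weight vector $w$ such that, for all $2\le j\le\log_4T$ and all $p\in(0,1/4]$,*

$$\mathbb P^{\mathcal A}_{\nu_{p,j}}(\mathrm{Err}_T)\ge\exp\left(-140\,w_jTp\Delta_j^2\right).\tag{4}$$

The proof is in Appendix D.

**Proof idea.** We follow the outline of the lower bound of Li et al. (2026). A single auxiliary instance is compared with all the alternatives, along an event that forces failure and is defined through random-walk boundaries. Here the auxiliary instance has only neutral arms, and the alternatives are indexed by scale.

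Code the rewards as $\pm1$. An arm *escapes* at scale $j$ if its reward sum reaches $\pm1/(2\Delta_j)$. The algorithm fails if every escaped arm and the recommended arm are neutral. Each escape costs $O(p)$ in the log-probability of this event. Before an escape, the first-order terms of the likelihood ratio cancel by symmetry. After division by $p\Delta_j^2$, both costs form geometric series in $j$, and Doob's inequality bounds their total over all scales by $O(T)$.

### 5.3 Comparison with the upper bound

The exponents in (2) and (4) agree up to a universal factor. Given any algorithm, GTH with the weights supplied by Theorem 2 matches its worst-case exponent, up to constants, on all these classes $\mathcal B(p,\Delta_j)$ at once. The first corollary answers the question of de Heide et al. (2021).

**Corollary 1 (The logarithm is necessary).** *Fix $p\in(0,1/4]$ and $T\ge256/p$. Suppose that an algorithm, which may depend on $p$, satisfies*

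$$\mathbb P_\nu(\mathrm{Err}_T)\le B\exp(-Tp\Delta^2/\kappa)\qquad\text{for all }\Delta\le1/4\text{ and }\nu\in\mathcal B(p,\Delta),$$

*where $\kappa>0$ and $\log B\le\sqrt{pT}$. Then*

$$\kappa\ge\frac{\lfloor\log_{16}(pT)\rfloor-1}{142}.$$

Thus the factor $\log T$ in the exponent of (1) cannot be replaced by $o(\log T)$. This holds even if $p=1/4$ is known and the prefactor is any polynomial in $T$. The second corollary identifies the functions of the gap that can replace it.

**Corollary 2 (A summability test).** *Let $f:\{2,3,\dots\}\to(0,\infty)$. There exist $c>0$ and algorithms $(\mathcal A_T)$ with*

$$\liminf_{T\to\infty}-\frac1T\log\mathbb P_\nu^{\mathcal A_T}(\mathrm{Err}_T)\ge\frac{c\,p\Delta_j^2}{f(j)}\qquad\text{for all }j,\ p,\ \nu\in\mathcal B(p,\Delta_j)$$

*if and only if $\sum_j1/f(j)<\infty$.*

For example, a loss of $\log(1/\Delta)\,(\log\log(1/\Delta))^2$ is achievable, while a loss of $\log(1/\Delta)\log\log(1/\Delta)$ is not.

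## 6 Connections and Comparisons

### 6.1 Cumulative regret

Let $\mathrm{Reg}_T$ be the sum of $\mu_\star-\mu_i$ over $T$ pulls. For known $p$ and unknown $\Delta$, de Heide et al. (2021) obtain expected regret $O(\log T\log(1/\Delta)/(p\Delta))$. For $p\le1/4$ and $\Delta<1/4$, they also show that every algorithm has expected regret at least

$$\min\left\{\frac{\max\{\log(\Delta^2T/16),0\}}{60\,p\Delta},\ \sqrt T\right\}\tag{5}$$

on some member of $\mathcal B(p,\Delta)$. The following algorithm removes the factor $\log(1/\Delta)$.

**Algorithm 2.** The inputs are $T$ and $p$. Set $m=\lceil8\log T\rceil$ and $L=\lceil2m/p\rceil$, and draw a set $A_1$ of $L$ arms. Run phases $j=1,2,\dots$ until $T$ pulls have been made:

1. Run Floor$(A_j,\Delta_j,L)$, and call its floor $\theta_j$.
2. For $i\in A_j$, compute the *deficit* $d_i=(\theta_j-\hat\mu_{i,1})/\Delta_j$ from its first block in this phase.
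3. Let $r_j$ be the largest $k$ for which the $k$th largest deficit exceeds $1+(L/k)^{1/4}$, or zero if there is no such $k$.
4. Form $A_{j+1}$ by removing the $r_j$ arms with the largest deficits.

The first leader of a phase has a nonpositive deficit, so the active set never becomes empty.

**Theorem 3 (Optimal regret).** *There is a universal constant $C$ such that, for all $T\ge4$, $p,\Delta\in(0,1]$ and $\nu\in\mathcal B(p,\Delta)$, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le\frac{C\log T}{p\Delta}.$$

The proof is in Appendix E. For fixed $p$ and $\Delta$ and large $T$, this matches (5) up to a universal factor. An unknown gap therefore costs only a constant for regret, in contrast to identification.

### 6.2 Fixed-confidence quantile selection

Now let the reservoir be arbitrary. Let $\alpha:=\inf\{x:\mathbb P(\mu_i\le x)\ge1-\eta\}$, so that $\mathbb P(\mu_i\ge\alpha)\ge\eta$. An algorithm is *$(\eta,\varepsilon,\delta)$-PAC* if, on every reservoir, it returns an arm with mean at least $\alpha-\varepsilon$ with probability at least $1-\delta$.

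For small $\eta$, $\varepsilon$ and $\delta$, this requires $\Omega(\log(1/\delta)/(\eta\varepsilon^2))$ expected pulls in the worst case (Aziz et al., 2018). The upper bound of Chaudhuri and Kalyanakrishnan (2019) has an additional term $\log^2(1/\delta)/\varepsilon^2$. That of Gong and Sellke (2023) has an additional factor $\log(1/\eta)$. Neither is needed.

**Theorem 4 (Optimal quantile selection).** *For all $\eta,\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$, there is an $(\eta,\varepsilon,\delta)$-PAC algorithm that makes at most $C\log(1/\delta)/(\eta\varepsilon^2)$ pulls in expectation on every reservoir, where $C$ is universal.*

The algorithm and its analysis are in Appendix F.

## 7 Discussion

Up to constants, the condition $\sum_jw_j\le1$ describes exactly the error exponents achievable with many optimal arms. We have not optimized the constants, and those in Theorems 1 and 2 are far apart. The lower bound uses three distinct means and an unknown $\mu_\star$. It does not determine the price of an unknown gap when $\mu_\star$ is given, or when only two means can occur.

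# Appendix

## A Related Work

**Greedy sampling.** The product of armwise crossing probabilities and the armwise count of greedy pulls are taken from Li et al. (2026). Earlier, Li, Fan and Hong (2023) analyzed explore-first greedy selection by treating the minimum running average of the best arm as a boundary. Bayati et al. (2020) used non-crossing random walks to bound the regret of greedy play with many arms. We use the observed floor as an estimate of an unknown target, and the list of greedy choices as an enriched reservoir.

**Biased coins.** Holding a coin until a one-sided test rejects it is a known strategy when the means are given (Chandrasekaran and Karp, 2014). Grossman and Moshkovitz (2016) obtain an exponent linear in the budget when both the threshold and the gap are known. Our trial stage is a version of these procedures. Jamieson et al. (2016) adapt to unknown parameters, up to logarithms, for reservoirs with two means.

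**Lower bounds.** Sharing one budget among many alternatives also underlies the $\log K$ lower bound of Carpentier and Locatelli (2016). Jamieson et al. (2016) use first-order cancellation in mixtures against strategies that sample every coin equally often. Lee and Valiant (2021) treat fully adaptive algorithms for estimating a mixture proportion at a single gap. Theorem 2 treats fully adaptive algorithms at all gaps together.

**Elimination.** Step 3 of Algorithm 2 is a step-up rule in the style of Benjamini and Hochberg (1995). Risking the loss of a good arm mainly when many arms can be removed is an idea found in Chen and Li (2015).

## B Proof of the Greedy Floor Lemma

We first record the maximal form of Hoeffding's inequality. For $x>0$ and $k\ge1$,

$$\mathbb P\big(\exists k'\ge k:\ \hat\mu_{i,k'}\ge\mu_i+xh\big)\le e^{-8kx^2},\tag{6}$$

and the same bound holds for downward deviations. To see this, let $X_1,X_2,\dots$ be the rewards of arm $i$ and put $y=xh$. By Hoeffding's lemma, $\exp\big(4y\sum_{s\le n}(X_s-\mu_i)-2ny^2\big)$ is a nonnegative supermartingale starting at one. On the event in (6), it reaches $\exp(2kn_hy^2)\ge e^{8kx^2}$. Ville's inequality gives (6).

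*Proof of Lemma 1.* (a) The probability bound is (6) with $k=x=1$. If $i$ is steady, its current empirical mean is always at least $\mu_i-h$. The same is then true of every $y_t$.

(b) Suppose that $\mu_i<\theta-h$ and that $i$ is selected at step $t$ after receiving $k$ blocks. Then $\hat\mu_{i,k}=y_t\ge\theta>\mu_i+h$. Different selections have different values of $k$, so there are at most $G_i$ of them.

If $G_i\ge g\geq1$, then some $k\ge g$ has $\hat\mu_{i,k}>\mu_i+h$. Hence (6) gives $\mathbb P(G_i\ge g)\le e^{-8g}$, and so $\mathbb EG_i\le1$.

(c) The same tail bound gives $\mathbb Ee^{4G_i}\le\sum_{g\ge0}e^{-4g}<1.02$. By independence and Markov's inequality,

$$\mathbb P\Big(\sum_{i\in A}G_i\ge L/4\Big)\le(1.02/e)^L\le2^{-L}.$$

The remaining claims follow from (b). ∎

## C Proof of the Finite-Budget Guarantee for GTH

*Proof of Theorem 1.*

**Step 1: The budget.** At scale $j$, a block has $64\cdot4^j$ pulls. Search uses $3L_j$ blocks, and the comparison uses $8\cdot4^jL_j$ pulls. The total is

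$$200\sum_{j\ge2}4^jL_j=200\sum_{l\ge2}2^lm_l\sum_{j=2}^l2^j\le400\sum_{l\ge2}4^lm_l\le T .$$

Now fix $\nu\in\mathcal B(p,\Delta_j)$. If $m_j=0$, the right side of (2) exceeds one. We therefore assume $m_j\ge1$ and write $h=\Delta_j/4$ and $L=L_j$.

**Step 2: The greedy stage at scale $j$.** The $L$ new arms are independently optimal and steady, each with probability at least $p(1-e^{-8})\ge p/2$. By Lemma 1, outside an event of probability at most $e^{-pL/2}+2^{-L}$, we have

$$|\theta-\mu_\star|\le h,\tag{7}$$

and more than three quarters of the list entries have mean at least $\theta-h$. Since $\theta-h\ge\mu_\star-2h>\mu_\star-\Delta_j$, these entries are optimal.

**Step 3: The trials at scale $j$.** Condition on the arms and on such an outcome of Floor. By (7), optimal arms have mean at least $h$ above the threshold $\theta-2h$. All other arms have mean at least $h$ below it.

Generate an infinite sequence of independent trials with no budget limit. Their lengths in blocks, $\tau_1,\tau_2,\ldots\in\mathbb N\cup\{\infty\}$, are identically distributed. By (6), a trial of an optimal arm has $\mathbb P(\tau=k)\le e^{-8k}$. A trial of any other arm has $\mathbb P(\tau>k)\le e^{-8k}$, and so it ends almost surely. Therefore

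$$\rho:=\mathbb E\big[2^{\tau}\mathbf 1\{\tau<\infty\}\big]\le\sum_{k\ge1}2^ke^{-8k}+\frac14\sum_{k\ge1}2^ke^{-8(k-1)}<\frac23 .$$

Suppose that Search returns a suboptimal arm. Then the trial containing block $L$ has finite length, as do all earlier trials. Hence for some $r\ge1$ we have $L\le\tau_1+\dots+\tau_r<\infty$. By Markov's inequality, this has probability at most

$$\sum_{r\ge1}2^{-L}\rho^r\le2\cdot2^{-L}.$$

Together with Step 2, the candidate at scale $j$ is suboptimal with probability at most $e^{-pL/2}+3\cdot2^{-L}\le4e^{-pm_j/2}$.

**Step 4: The comparisons.** Consider the difference of the two averages at scale $l$. By Hoeffding's inequality, it deviates from its mean by at least $\Delta_l/2$ in a specified direction with probability at most

$$\exp\big(-4^{l+1}L_l\Delta_l^2/4\big)=e^{-L_l}.$$

Suppose that the candidate at scale $j$ is optimal. If the incumbent is also optimal, either outcome of the comparison leaves an optimal incumbent. Otherwise their means differ by at least $\Delta_j$, and the candidate wins except with probability $e^{-L_j}$. At each later scale $l<j$, an optimal incumbent is replaced with probability at most $e^{-L_l}$.

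Since $L_l\ge2^{j-l}m_j$ for $l\le j$,

$$\mathbb P_\nu(\mathrm{Err}_T)\le4e^{-pm_j/2}+\sum_{k\ge0}e^{-2^km_j}\le4e^{-pm_j/2}+2e^{-m_j}\le6e^{-pm_j/2}.$$

Finally, $m_j\ge w_jT\Delta_j^2/400-1$ and $6\sqrt e<10$. This proves (2). ∎

## D Proof of the Lower Bound

*Proof of Theorem 2.* We may assume that $\mathcal A$ makes exactly $T$ pulls. Label the arms in order of first use, so that every pulled or recommended arm belongs to $\{1,\dots,T+1\}$. The history includes the algorithm's random seed. Let $\mathbb P_0$ be its law when all arms are Bernoulli$(1/2)$.

Code the rewards as $\pm1$, and let $S_i(t)$ be the sum of the rewards of arm $i$ after $t$ pulls in total. Put $M_i:=\max_{t\le T}|S_i(t)|$. If arm $i$ is pulled at time $t$, put $Z_t:=S_i(t-1)$.

With $b_j:=2^{j-1}$, say that arm $i$ *escapes* at scale $j$ if $M_i\ge b_j$. Let $D_j$ be the number of such arms. In Steps 1–3 we fix $j\ge2$ and $p\le1/4$, and write $b=b_j$ and $d=1/b=2\Delta_j\le1/2$.

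**Step 1: The likelihood ratio of one arm.** Suppose that an arm has $n$ rewards with sum $S$. The likelihood ratios of the means $1/2\pm\Delta_j$ against $1/2$ are

$$\ell^\pm=(1-d^2)^{n/2}e^{\pm\lambda S},\qquad\lambda:=\operatorname{artanh}d\le d\log3 .$$

The inequality holds because $\operatorname{artanh}$ is convex on $[0,1/2]$. The likelihood ratio of the mixture is

$$\Lambda:=1-2p+p(\ell^++\ell^-).$$

We have $\cosh(\log3)=5/3$ and $\sinh(\log3)=4/3$, and $\sinh$ is convex on $[0,\infty)$. Hence, whenever $|S|\le b$,

$$\frac12\le\Lambda\le1+\frac{4p}3,\qquad|\ell^+-\ell^-|\le\frac83\,d|S| .\tag{8}$$

Let $\Lambda_i$ be the value of $\Lambda$ for arm $i$ at time $T$. Let $\tilde\Lambda_i$ be its value when $|S_i|$ first equals $b$, or at time $T$ if the arm never escapes. Since $b$ is an integer, there is no overshoot, and (8) applies to $\tilde\Lambda_i$.

**Step 2: An event that forces an error.** Let $F$ consist of $J_T$ and the escaped arms. This set is determined by the history, and $|F|\le D_j+1$. If every arm of $F$ is neutral, then $\mathrm{Err}_T$ occurs.

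Given the means of all arms, the density of the history with respect to $\mathbb P_0$ is the product of the armwise likelihood ratios. Summing over the independent means gives

$$\mathbb P_{\nu_{p,j}}(\mathrm{Err}_T)\ge\mathbb P_{\nu_{p,j}}(\text{all arms of }F\text{ are neutral})=\mathbb E_0\Big[(1-2p)^{|F|}\prod_{i\notin F}\Lambda_i\Big].$$

For $i\notin F$, we have $\Lambda_i=\tilde\Lambda_i$. For $i\in F$, we use $1-2p\ge e^{-3p}$ and $\tilde\Lambda_i\le e^{4p/3}$ to obtain $1-2p\ge e^{-5p}\tilde\Lambda_i$. Jensen's inequality now gives

$$-\log\mathbb P_{\nu_{p,j}}(\mathrm{Err}_T)\le5p\,(1+\mathbb E_0D_j)-\mathbb E_0\sum_i\log\tilde\Lambda_i .\tag{9}$$

**Step 3: Information collected before an escape.** Suppose that pull $t$ goes to an arm that has not yet escaped, and that its reward is $Y\in\{-1,1\}$. The pull multiplies $\ell^\pm$ by $1\pm dY$. It therefore multiplies $\Lambda$ by $1+uY$, where

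$$u=\frac{pd\,(\ell^+-\ell^-)}{\Lambda}$$

is determined before the reward is seen. We have $|u|\le d\le1/2$, and (8) gives $|u|\le\frac{16}3pd^2|Z_t|$.

Under $\mathbb P_0$, the reward $Y$ is conditionally uniform. The conditional expected decrease of $\log\Lambda$ is thus

$$-\tfrac12\log(1-u^2)\le\tfrac23u^2\le\tfrac{512}{27}p^2d^4Z_t^2\le5p\,d^4Z_t^2 .$$

Such a pull has $|Z_t|<b$. Sum over $t$, substitute into (9), and multiply by $b^2/(5p)=1/(20p\Delta_j^2)$. The result is

$$\frac{-\log\mathbb P_{\nu_{p,j}}(\mathrm{Err}_T)}{20\,p\Delta_j^2}\le U_j:=b_j^2+b_j^2\,\mathbb E_0D_j+\mathbb E_0\sum_{t=1}^T\frac{Z_t^2}{b_j^2}\mathbf 1\{|Z_t|<b_j\}.\tag{10}$$

The quantity $U_j$ does not depend on $p$, and the measure $\mathbb P_0$ does not depend on $j$.

**Step 4: Summing over scales.** Let $J=\lfloor\log_4T\rfloor$. The numbers $b_j^2$ form a geometric sequence with ratio four, so

$$\sum_{j=2}^Jb_j^2\le\frac T3,\qquad\sum_{j=2}^Jb_j^2D_j\le\frac43\sum_iM_i^2,\qquad\sum_{j=2}^J\frac{Z_t^2}{b_j^2}\mathbf 1\{|Z_t|<b_j\}\le\frac43 .$$

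Under $\mathbb P_0$, each $S_i$ is a martingale, and $\mathbb E_0S_i(T)^2$ equals the expected number of pulls of arm $i$. Doob's $L^2$ inequality gives $\sum_i\mathbb E_0M_i^2\le4T$. Consequently,

$$\sum_{j=2}^JU_j\le\frac T3+\frac{16T}3+\frac{4T}3=7T .$$

Set $w_j=U_j/(7T)$ for $2\le j\le J$, and $w_j=0$ otherwise. Then $w$ is a weight vector, and (10) is exactly (4). ∎

*Proof of Corollary 1.* Let $J'=\lfloor\log_{16}(pT)\rfloor\ge2$. For $2\le j\le J'$, compare the assumed bound on $\nu_{p,j}$ with (4). This gives

$$\frac1\kappa\le140\,w_j+\frac{\log B}{Tp\Delta_j^2}\le140\,w_j+\frac{4^j}{\sqrt{pT}} .$$

Since $4^{J'}\le\sqrt{pT}$, summing over $j$ yields $(J'-1)/\kappa\le140+4/3$. ∎

*Proof of Corollary 2.* If the series converges, apply Theorem 1 with $w_j$ proportional to $1/f(j)$.

Conversely, let $w^{(T)}$ be the weight vector that Theorem 2 assigns to $\mathcal A_T$. The assumed bound on $\nu_{1/4,j}$ implies $\liminf_Tw_j^{(T)}\ge c/(140f(j))$ for every $j$. Fatou's lemma gives $\sum_j1/f(j)\le140/c$. ∎

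## E Proof of the Regret Guarantee

*Proof of Theorem 3.* A block in phase $j$ has $4^{j+1}$ pulls, so at most $J:=\lfloor\log_4T\rfloor$ phases begin. For the analysis we complete all $J$ phases, which can only increase the regret. Write $g_i:=\mu_\star-\mu_i$.

The expected number of optimal arms in $A_1$ is at least $2m$. By Chernoff's bound, there are fewer than $m$ with probability at most $e^{-m/4}\le T^{-2}$. Condition on a set $A_1$ with at least $m$ optimal arms, and fix a set $O$ of exactly $m$ of them.

Give every arm of $A_1$ an independent sequence of potential blocks in every phase, whether or not it is active. Let $G_{i,j}$ be the variable $G_i$ in phase $j$. Let $\xi_{i,j}:=(\hat\mu_{i,1}-\mu_i)/\Delta_j$ be the normalized error of the arm's first block in that phase. By (6), $\mathbb P(\pm\xi_{i,j}\ge x)\le e^{-8x^2}$.

**Step 1: A common event.** Let $Y_j$ be the largest $s\in\{1,\dots,m\}$ such that at least $s$ arms of $O$ have $\xi_{i,j}<-(m/(4s))^{1/4}$. Set $Y_j=0$ if there is no such $s$. Let $\mathcal E$ be the event that:

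- (i) in every phase, fewer than $m/2$ arms of $O$ fail to be steady;
- (ii) in every phase, $\sum_{i\in A_1}G_{i,j}<L/4$;
- (iii) $\sum_{j\le J}Y_j\le m/4$.

By Lemma 1, (i) fails with probability at most $J2^me^{-4m}\le1/T$. Likewise, (ii) fails with probability at most $J2^{-L}\le1/T$.

For (iii), the inequality $e^{-y}\le4/(e^2y^2)$ gives $\mathbb P\big(\xi_{i,j}<-(m/(4s))^{1/4}\big)\le s/(4e^2m)$. Hence, for $s\ge1$,

$$\mathbb P(Y_j=s)\le\binom ms\Big(\frac s{4e^2m}\Big)^s\le(4e)^{-s},$$

and so $\mathbb Ee^{Y_j}\le4/3$. The variables $Y_j$ are independent. Thus (iii) fails with probability at most $(4/3)^Je^{-m/4}\le1/T$.

Since $\mathrm{Reg}_T\le T$, all the exceptional events together contribute at most $4$ to the expected regret.

**Step 2: Half of $O$ survives.** Work on $\mathcal E$. By (ii) and Lemma 1(c), $\theta_j\le\mu_\star+\Delta_j$ in every phase. An active optimal arm therefore has deficit at most $1-\xi_{i,j}$.

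Let $s_j$ be the number of arms of $O$ removed in phase $j$. Each of them has deficit above $1+(L/r_j)^{1/4}$, and hence $\xi_{i,j}<-(L/r_j)^{1/4}$. If $s_j>mr_j/(4L)$, then $L/r_j>m/(4s_j)$, which implies $s_j\le Y_j$. In all cases,

$$s_j\le\frac{mr_j}{4L}+Y_j .$$

Since $\sum_jr_j\le L$, property (iii) gives $\sum_js_j\le m/2$. By (i), every phase then has an active optimal arm that is steady. Lemma 1(a) shows that, for all $j\le J$,

$$\mathcal E\subseteq\mathcal H_j:=\{\theta_j\ge\mu_\star-\Delta_j\}.$$

**Step 3: The survivors have a small total gap.** Work on $\mathcal H_j$. An arm $i\in A_{j+1}$ whose deficit has rank $k_i$ satisfies $d_i\le1+(L/k_i)^{1/4}$. Therefore

$$\frac{g_i}{\Delta_j}=\frac{\mu_\star-\theta_j}{\Delta_j}+d_i+\xi_{i,j}\le v_i:=3(L/k_i)^{1/4}+(\xi_{i,j})_+ .$$

Put $\phi_j:=\min\{\Delta_j,\Delta_j^3/\Delta^2\}$. We have $v_i\ge1$. Also $g_i\le g_i^3/\Delta^2$, because $g_i$ is either zero or at least $\Delta$. It follows that $g_i\le\phi_jv_i^3$.

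The ranks are distinct, $\sum_{k\le L}(L/k)^{3/4}\le4L$, and $\mathbb E(\xi_{i,j})_+^3\le1$. Using $(x+y)^3\le4(x^3+y^3)$ and summing the noise terms over all of $A_1$, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal H_j}\sum_{i\in A_{j+1}}g_i\Big]\le4\phi_j\,(27\cdot4L+L)=436\,L\phi_j .\tag{11}$$

**Step 4: Summing over phases.** Consider phase $j+1\le J$ on $\mathcal E$. An arm with $g_i>\Delta_j=2\Delta_{j+1}$ has $\mu_i<\theta_{j+1}-\Delta_{j+1}$. By Lemma 1(b), it receives at most $G_{i,j+1}$ greedy blocks.

Every other arm has $g_i\le\Delta_j\mathbf 1\{\Delta_j\ge\Delta\}\le\phi_j$, and these arms receive at most $L$ greedy blocks in total. The regret of the phase, multiplied by $\mathbf 1_{\mathcal E}$, is thus at most

$$4^{j+2}\Big(L\phi_j+\mathbf 1_{\mathcal H_j}\sum_{i\in A_{j+1}}g_i\,(1+G_{i,j+1})\Big).$$

The variables $G_{i,j+1}$ have mean at most one and are independent of $(\mathbf 1_{\mathcal H_j},A_{j+1})$. By (11), the expectation is at most $873\cdot4^{j+2}L\phi_j$.

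Phase 1 has $32L$ pulls, and

$$\sum_{j\ge1}4^j\phi_j=\sum_{j\ge1}\min\{2^j,\,2^{-j}/\Delta^2\}\le\frac4\Delta .$$

Hence $\mathbb E\,\mathrm{Reg}_T\le4+32L+873\cdot64\,L/\Delta$. Since $L=O(\log T/p)$, the theorem follows. ∎

## F Proof of the Quantile Guarantee

*Proof of Theorem 4.* Put $h=\varepsilon/4$, $\delta_r=\delta2^{-r-1}$ and $L_r=\lceil2\log(1/\delta_r)/\eta\rceil$. Make independent attempts $r=1,2,\dots$ as follows.

1. Draw a set $A$ of $L_r$ new arms and run Floor$(A,h,L_r)$.
2. Select a uniformly random entry of the list and give that arm $L_r$ fresh blocks.
3. If their average is at least $\theta-2h$, return the arm and stop.

**Step 1: Correctness.** Each new arm is steady and has mean at least $\alpha$ with probability at least $\eta/2$, independently of the others. By Lemma 1(a),

$$\mathbb P(\theta<\alpha-h)\le e^{-\eta L_r/2}\le\delta_r .$$

By (6), a selected arm with mean below $\theta-3h$ is accepted with probability at most $e^{-8L_r}\le\delta_r$. Attempt $r$ therefore returns an arm with mean below $\alpha-4h=\alpha-\varepsilon$ with probability at most $2\delta_r$. These bounds sum to $\delta$.

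**Step 2: Expected cost.** By Lemma 1(c), the selected arm has mean at least $\theta-h$ with probability at least $\frac34(1-2^{-L_r})$. By (6), such an arm is accepted with probability at least $1-e^{-8L_r}$. Since $L_r\ge4$, every attempt stops with probability at least $1/2$.

Attempt $r$ uses $3L_r$ blocks. The expected number of pulls is thus at most

$$\sum_{r\ge1}2^{1-r}\cdot3L_r\left\lceil\frac{64}{\varepsilon^2}\right\rceil=O\left(\frac{\log(1/\delta)}{\eta\varepsilon^2}\right).\qquad∎$$
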